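# The Sample Size at Which Prediction Error Methods Attain the Cramér–Rao Bound for Partially Observed Linear Time-Invariant Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how long a single trajectory must be for the classical asymptotic theory of prediction error methods to apply to partially observed linear time-invariant (LTI) systems with sub-Gaussian noise. Let the optimal predictor have order $n$, $m$ inputs and $p$ outputs, and let $\Delta$ be its $H_2$ distance to the systems of lower order. Fix bounds on the gains and on the spectrum of the data. Once the sample size $N$ exceeds $(m+p)/\Delta^2$ by a polylogarithmic factor, the empirical error is close to an explicit quadratic function on the whole model class. Every approximate minimizer is then statistically efficient, with excess prediction error $(1+o(1))\,n(m+p)/N$ for unit noise covariance. The threshold has no further dependence on the order or on the poles. With far fewer than $1/\Delta^2$ samples even the order cannot be detected, and the factor $m+p$ cannot be improved in general.

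## 1 Introduction

The prediction error method (PEM) is the central tool of system identification. It selects the model with the smallest *empirical error* (one-step prediction error on the training data), in order to obtain a small *true error* (prediction error on new data). Its justification is asymptotic [3, 4]. For a fixed system with $d$ parameters and Gaussian noise, the estimate attains the Cramér–Rao bound as $N\to\infty$, and its excess true error is $d/N$ times the noise variance.

This theory does not say how large $N$ must be. For partially observed state-space models the question is delicate. The criterion is not convex, the model class is singular at the systems of lower order, and it contains predictors with arbitrarily long memory. Our starting point is the work of Petreczky, Al Ahab and Leth [1]. They bound the squared estimation error of PEM and of Bayesian estimators by $N^{-1/2}$ up to logarithms, and they attribute the gap to the asymptotic theory to the generality of their approach. We show that, for well-specified models and quadratic loss, a bound covering all these algorithms can be asymptotically exact, and we find the sample size at which it becomes so.

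**Contribution:** We prove that if $N\ge (m+p)\Delta^{-2}\,\mathrm{polylog}(N)$, then with high probability the empirical error equals, up to a constant and a small relative error, the squared distance to the ideal linear estimate of the asymptotic theory. This holds simultaneously for all predictors of order at most $n$ and bounded gain. We assume no convexity, no identifiability constant and no common stability margin for the class. We deduce the efficiency of PEM and of Gibbs posteriors at low temperature, together with error bounds for the system matrices. Lower bounds show that both the error and the threshold are optimal.

The threshold lies below the range of local arguments. The estimation error has size $\sqrt{n(m+p)/N}$, so near the threshold it exceeds $\Delta$ by a factor of almost $\sqrt n$. For large $n$, a ball around the true system that contains the estimate therefore also contains singular points of the model class.

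**Related work:** Finite-sample analysis of PEM by uniform convergence goes back to [5]. The bounds of [1], and their extension to nonlinear systems in [2], give rate $N^{-1/2}$ for the squared error, up to logarithms.

The closest result is due to Stamouli, Ziemann and Pappas [6]. For scalar outputs they bound the excess error of PEM by an unspecified constant times $d/N$, plus a higher-order term. Their burn-in time is polynomial in $d$ and in assumed smoothness, information and identifiability constants. Spokoiny [7] developed finite-sample quadratic expansions for general likelihoods under local regularity conditions. In contrast, our expansion is global, it has the exact constant, and its burn-in time is optimal.

Bounds for least-squares and subspace algorithms are given in [8, 9, 10]. For white inputs and no process noise, Lee [11] obtains squared $H_2$ error $n(m+p)/N$ up to logarithms. These results concern other estimators and do not give efficiency. We borrow from [11] the ideas of splitting impulse responses into dyadic blocks and of proving concentration in the frequency domain.

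Our perturbation argument is modelled on Wedin's theorem for singular subspaces [12]. It uses classical constructions with lossless systems [13, 14].

**Paper Outline:** Section 2 formulates the problem, Section 3 states the results and Section 4 discusses them. All proofs are in the appendices.

## 2 Problem formulation

### 2.1 Notation and terminology

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. A matrix sequence $f=(f_t)_{t\ge0}$ is identified with $f(z)=\sum_t f_tz^t$. With $\int$ denoting the average over $|z|=1$, put
$$\|f\|_2^2=\sum_t\|f_t\|_F^2,\qquad \|f\|_\infty=\operatorname*{ess\,sup}_{|z|=1}\|f(z)\|,\qquad \|f\|_{L_1}=\int\|f(z)\|_* .$$
Let $\mathcal H$ be the Hilbert space of real $p\times m$ sequences with $\|f\|_2<\infty$. The Hankel operator $H(f)=(f_{i+j})_{i,j\ge0}$ satisfies $\|H(f)\|\le\|f\|_\infty$, and its rank is the *order* of $f$. An element of $\mathcal H$ has order at most $n$ exactly when $f_t=CA^tB$ with $A$ of size $n\times n$. In that case $A$ can be chosen Schur.

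### 2.2 Problem formulation

We observe outputs $\mathbf y(t)\in\mathbb R^p$ and regressors $\mathbf w(t)\in\mathbb R^m$ for $0\le t<N$. Fix $\kappa\ge2$ and $n\ge1$.

**Predictor class:** We identify a predictor with its Markov parameters. Started from the zero state, $f\in\mathcal H$ produces the prediction
$$\hat{\mathbf y}_f(t)=\sum_{k=0}^{t-1}f_k\,\mathbf w(t-1-k).$$

**Assumption 2.1 (Predictors).** The class $\mathcal G$ consists of all $G\in\mathcal H$ of order at most $n$ with $\|G\|_\infty\le2\kappa$.

The poles of these predictors may be arbitrarily close to the unit circle.

**Data generator:** The data are stationary and the model is well specified.

**Assumption 2.2.** Let $\mathbf v(t)$, $t\in\mathbb Z$, be i.i.d. vectors with mean zero, identity covariance and $\mathbf E e^{a^\top\mathbf v(t)}\le e^{\kappa^2|a|^2/2}$ for all $a$. We assume
$$\mathbf w(t)=\sum_{k\ge0}\Psi_k\mathbf v(t-k),\qquad \mathbf y(t)=\sum_{k\ge0}G^0_k\,\mathbf w(t-1-k)+\mathbf e(t),\qquad \mathbf e(t)=J\mathbf v(t).\tag{1}$$
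Here $\|J\|\le\kappa$, the spectral density $\Phi=\Psi\Psi^*$ satisfies $\kappa^{-2}I\preceq\Phi\preceq\kappa^2I$, and $G^0$ has order exactly $n$ and $\|G^0\|_\infty\le\kappa$.

Taking $\mathbf w$ to be an exogenous input gives output-error models. Stacking output and input in $\mathbf w$ gives the innovation models of [1], with centred nondegenerate noise and no direct feedthrough. Process noise and feedback are then allowed, and $G^0$ is the Kalman predictor.

**Measure of prediction accuracy:** The empirical and true errors are
$$\hat{\mathcal L}_N(G)=\frac1N\sum_{t=0}^{N-1}|\mathbf y(t)-\hat{\mathbf y}_G(t)|^2,\qquad \mathcal L(G)=\lim_{t\to\infty}\mathbf E|\mathbf y(t)-\hat{\mathbf y}_G(t)|^2 .$$
Let $\|f\|_{\mathbf w}=\|f\Psi\|_2$, with inner product $\langle\cdot,\cdot\rangle_{\mathbf w}$. This norm is within a factor $\kappa$ of $\|f\|_2$, and $\mathcal L(G)-\mathcal L(G^0)=\|G-G^0\|_{\mathbf w}^2$.

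**The learning problem** is to estimate $G^0$. The PEM estimate $\hat G$ is any measurable minimizer of $\hat{\mathcal L}_N$ over $\mathcal G$. Minimizers exist because $\mathcal G$ is compact under coefficientwise convergence.

### 2.3 Quantities used in the bounds

Fix a minimal realization $G^0_t=CA^tB$ that is *output normal*, meaning $A^\top A+C^\top C=I$. Let
$$P=\sum_tA^tBB^\top(A^t)^\top,\qquad W=\sum_tA^t(A^t)^\top .$$
Then $\|P\|=\|H(G^0)\|^2\le\kappa^2$.

**Definition 2.3 (Ideal estimation error).** The tangent space $\mathcal T\subset\mathcal H$ consists of the directional derivatives of $(CA^tB)_t$ with respect to $(A,B,C)$. Its dimension is $d=n(m+p)$ [4]. Define the random element $Z\in\mathcal T$ by
$$\langle Z,f\rangle_{\mathbf w}=\xi(f)\quad\text{for all }f\in\mathcal T,\qquad\text{where}\quad \xi(f)=\frac1N\sum_{t=0}^{N-1}\mathbf e(t)^\top\hat{\mathbf y}_f(t).\tag{2}$$

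The element $Z$ is the error that the asymptotic theory predicts for PEM. For standard Gaussian $\mathbf e(t)$, it is the inverse Fisher information applied to the score of the prediction-error likelihood.

**Definition 2.4 (Distance to lower order).** Let $\Delta=\inf\{\|G-G^0\|_2: G\in\mathcal H\text{ has order}<n\}$.

We have $\Delta>0$, since a nonzero Hankel minor survives small perturbations. For a real matrix $K$ with $n$ columns, let $\gamma_K=(KA^t)_{t\ge0}$, and let $\mathcal O_K$ be the map $x\mapsto\gamma_Kx$ from $\mathbb R^n$ to $\ell_2$. In particular, $\mathcal O_C$ is an isometry.

**Lemma 2.5.** Let $\tau=\lceil24\kappa^2/\Delta^2\rceil$. For every $K$ and $t\ge0$,
$$\|\mathcal O_K\|\le\frac{\|\gamma_KB\|_2}{\Delta},\qquad \|KA^t\|_F^2\le\frac{6}{t+1}\,\frac{\|\gamma_KB\|_2^2}{\Delta^2},\tag{3}$$
$$\|A^\tau\|\le\frac12,\qquad \|\gamma_K\|_2^2\le8(1+\ln\tau)\frac{\|\gamma_KB\|_2^2}{\Delta^2}.\tag{4}$$
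Moreover,
$$\lambda_{\min}(W^{-1}P)\le\Delta^2\le8(1+\ln\tau)\,\lambda_{\min}(W^{-1}P).\tag{5}$$

The proof is in Appendix A. Thus $\Delta$ controls the memory of the true predictor, and two Lyapunov equations determine it up to a logarithmic factor.

## 3 Main result

Let $Q(G)=\|G-G^0-Z\|_{\mathbf w}^2$ be the squared distance from $G$ to the ideal estimate.

**Theorem 3.1 (Main result).** There is an absolute constant $c$ with the following property. Let Assumptions 2.1 and 2.2 hold, and let $N\ge3$, $\delta\in(0,1/2)$ and $\bar d=d+\ln(1/\delta)$. Suppose that
$$\eta:=(\kappa\ln N)^c\sqrt{\frac{m+p+\ln(1/\delta)}{N\Delta^2}}\le\frac12 .$$
Then, with probability at least $1-\delta$,
$$\forall G\in\mathcal G:\qquad\Big|\hat{\mathcal L}_N(G)-\min_{\mathcal G}\hat{\mathcal L}_N-Q(G)\Big|\le\eta\Big(Q(G)+\frac{\bar d}{N}\Big).\tag{6}$$

**Intuition behind the proof:** The proof is in Appendix B. View the state space of a predictor as its space of free output responses. By (4), the state spaces of $G$ and $G^0$ differ in Frobenius norm by at most about $\|G-G^0\|_2/\Delta$. This limits the amount of long memory in $G$, so the empirical and true norms of $G-G^0$ nearly agree.

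It also shows that the part of $G-G^0$ normal to $\mathcal T$, once two lossless factors are removed, is a product of two first-order terms. This product is small in a *nuclear* norm. It therefore interacts with the noise only through an *operator* norm, whose size depends on $m+p$ but not on $n$. Finally, an explicit state feedback produces a predictor of order $n$ close to $G^0+Z$.

**Interpretation:** Taking $G=\hat G$ in (6) gives $Q(\hat G)\le2\eta\bar d/N$. Taking $G=G^0$ gives a finite-sample Wilks expansion. The inequality also says that the generalization gap $\mathcal L(G)-\hat{\mathcal L}_N(G)$ is nearly an affine function of $G$ on the whole class.

For the next results, let $c_0$ be a sufficiently large absolute constant and put
$$\eta_0=(\kappa\ln N)^{c_0}\sqrt{\frac{m+p}{N\Delta^2}} .$$

**Corollary 3.2 (Efficiency of PEM).** Let $\eta_0\le1/2$.

**(A)** We have $\mathbf E\|\hat G-G^0-Z\|_{\mathbf w}^2\le\eta_0\,d/N$.

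**(B)** Suppose that $\mathbf e(t)$ has identity covariance. In a $\langle\cdot,\cdot\rangle_{\mathbf w}$-orthonormal basis of $\mathcal T$, the vector $Z$ has mean zero and covariance between $(1-\eta_0)I/N$ and $(1+\eta_0)I/N$. Moreover,
$$\Big|\mathbf E\mathcal L(\hat G)-\mathcal L(G^0)-\frac dN\Big|\le\sqrt{\eta_0}\;\frac dN .$$

**(C)** Every $G\in\mathcal G$, and in particular $\hat G$, has a realization $(A_1,B_1,C_1)$ with
$$\|A_1-A\|_F+\|C_1-C\|_F\le\frac{12\sqrt{1+\ln\tau}}{\Delta}\|G-G^0\|_2,\qquad\|B_1-B\|_F\le2\|G-G^0\|_2 .$$

For Gaussian noise, $I/N$ is the Cramér–Rao bound. A known nonsingular noise covariance reduces to the identity by rescaling $\mathbf y$. Part (C) takes the place of the strong convexity assumed in [1] and the quadratic identifiability assumed in [6].

**Corollary 3.3 (Posteriors).** On the event (6), every probability measure $\rho$ on $\mathcal G$ satisfies
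$$E_{G\sim\rho}Q(G)\le2\Big(E_{G\sim\rho}\hat{\mathcal L}_N(G)-\min_{\mathcal G}\hat{\mathcal L}_N\Big)+2\eta\frac{\bar d}N .$$
Let the prior $\pi$ give mass at least $e^{-\Lambda}$ to every $\|\cdot\|_{\mathbf w}$-ball of radius $1/N$ centred in $\mathcal G$. Then, for $\lambda>0$, the Gibbs posterior $\rho_\lambda\propto e^{-\lambda\hat{\mathcal L}_N}\pi$ satisfies
$$E_{G\sim\rho_\lambda}Q(G)\le22\eta\,\bar d/N+2\Lambda/\lambda .$$

Hence a single draw and the posterior mean of the Markov parameters are both efficient when $\eta$ is small and $\lambda\gg N\Lambda/d$.

**Theorem 3.4 (Lower bounds).** Let $\mathbf e(t)$ be standard Gaussian and independent of the process $\mathbf w$. Let $\mathbf P_G$ be the law of the data when $G$ replaces $G^0$ in (1).

**(A)** If $\eta_0\le1/2$, then for every $\mathcal H$-valued estimator $\tilde G$ there is $G\in\mathcal G$ with $\|G-G^0\|_\infty\le\sqrt{\eta_0}$ and
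$$\mathbf E_G\|\tilde G-G\|_{\mathbf w}^2\ge(1-\sqrt{\eta_0})\,d/N .$$

**(B)** For every $G^0$ and $N$, there is $G$ of order less than $n$ such that $\mathbf P_G$ and $\mathbf P_{G^0}$ are within $\kappa\sqrt{N\Delta^2}$ in total variation.

**(C)** Fix $n$. Let $m=p$, let $\mathbf w$ be standard Gaussian white noise, and let $G^0(z)=\Delta\,\mathrm{diag}(I_n,0)$. If $m,N\to\infty$ with $N\Delta^2\le m$, then with probability tending to one, every $G$ of order at most $n$ has $Q(G)\ge d/(9N)$.

The corollaries are proved in Appendix C and Theorem 3.4 in Appendix D.

## 4 Discussion on the bound and conclusions

For fixed $\kappa$, the threshold $(m+p)/\Delta^2$ is optimal up to logarithms in two senses. When $m+p$ is bounded, Theorem 3.4(B) shows that every output-error system needs this many samples merely to reveal its order. When $m=p$ grows, part (C) shows that below the threshold no estimator of order $n$ can satisfy the classical expansion. Part (A) shows that the error $d/N$ cannot be improved throughout a small neighbourhood of $G^0$.

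As an example, take the scalar delay $G^0(z)=z^{n-1}$. Here $P=I$ and $\|W\|=n$, so $\Delta^2\ge1/n$ by (5). PEM therefore estimates its $2n$ parameters efficiently from $n\,\mathrm{polylog}(n)$ samples. Its error falls below $\Delta$ only after about $n^2$ samples.

| Result | Estimator | Excess error | Sample size, up to logarithms |
|---|---|---|---|
| [1] | PEM, Gibbs posteriors | $O((\ln N)^{5/2}/\sqrt N)$ | any |
| [11] | multi-scale SVD | $d/N$ up to logarithms | $m$ times the memory length |
| [6] | PEM | $O(d/N)$ | polynomial in $d$ and assumed constants |
| This paper | any approximate minimizer | $(1+o(1))\,d/N$ | $(m+p)/\Delta^2$ |

The result has limits. It assumes a well-specified model of known order and the quadratic loss, whereas [1] also treats misspecification and Lipschitz losses. The exponent $c$ is not optimized. Efficiency is measured in the norm $\|\cdot\|_{\mathbf w}$, and efficiency of each single coordinate may need more data. We do not address the cost of computing a minimizer.

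## A Proofs of Section 2.3

**Proof of (3) and (4).** For the first inequality we construct a model with one state fewer, by a dilation argument in the spirit of [13]. Assume $K\ne0$ and scale it so that $X=\mathcal O_K^*\mathcal O_K$ has norm one. Then $I-X=Y^\top Y$ for a matrix $Y$ with $n-1$ rows. Since $X-A^\top XA=K^\top K$,
$$(YA)^\top YA+C^\top C=Y^\top Y+K^\top K .$$
Hence there is a contraction $\Omega$ with $\Omega\binom YK=\binom{YA}C$. Let $\binom{A'}{C'}$ be its first block column, and put $G'_t=C'A'^tYB$ and $D_t=YA^tB-A'^tYB$. Then $D_0=0$ and
$$\binom{D_{t+1}}{G^0_t-G'_t}=\Omega\binom{D_t}{KA^tB}.$$
Taking squared norms and summing over $t$ gives $\|G^0-G'\|_2\le\|\gamma_KB\|_2$. Since $G'$ has order less than $n$, we get $\Delta\le\|\gamma_KB\|_2$, as required.

For the second inequality it suffices to treat a single row $K$. For $|\zeta|=1$ put $\chi_\zeta=\sum_{j=0}^t\zeta^jA^j$. Apply the first inequality to the two rows $\operatorname{Re}K\chi_\zeta$ and $\operatorname{Im}K\chi_\zeta$. For every real unit vector $x$,
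$$|K\chi_\zeta^2x|^2\le(t+1)\sum_{j\ge0}|K\chi_\zeta A^jx|^2\le\frac{t+1}{\Delta^2}\sum_{j\ge0}|K\chi_\zeta A^jB|^2 .$$
So $|K\chi_\zeta^2|^2$ is at most twice the right side. Averaging over $\zeta$ gives
$$\sum_{j=0}^t(j+1)^2|KA^j|^2\le\frac{2(t+1)^2}{\Delta^2}\|\gamma_KB\|_2^2 .$$
Since $\|A\|\le1$, the left side is at least $(t+1)^3|KA^t|^2/3$. This proves (3).

For a unit row $K$ we have $\|\gamma_KB\|_2^2=KPK^\top\le\kappa^2$. Thus (3) gives $\Delta^2\le6\kappa^2$ at $t=0$, and $\|A^\tau\|\le1/2$ at $t=\tau$. Consequently $\|\gamma_K\|_2^2\le\frac43\sum_{t<\tau}\|KA^t\|_F^2$, and (4) follows from (3). ∎

Let $S$ be the backward shift, $(Sf)_t=f_{t+1}$. The *state space* $\mathcal X_G\subset\ell_2$ of $G$ is the span of the columns of all $S^tG$. It is $S$-invariant, and its dimension is the order of $G$.

**Lemma A.1 (Perturbation of the state space).** Let $\mathcal X$ be a finite-dimensional $S$-invariant subspace containing the columns of $G$, with orthogonal projector $\Pi_{\mathcal X}$. Put $X=\mathcal O_C^*(I-\Pi_{\mathcal X})\mathcal O_C$. Then $X=\mathcal O_K^*\mathcal O_K$ for some $K$, and
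$$\operatorname{tr}B^\top XB=\|\gamma_KB\|_2^2\le\|G-G^0\|_2^2,\qquad \operatorname{tr}X\le8(1+\ln\tau)\frac{\|G-G^0\|_2^2}{\Delta^2}.\tag{7}$$

*Proof.* We have $S\mathcal O_C=\mathcal O_CA$ and $\operatorname{dist}(Sf,\mathcal X)\le\operatorname{dist}(f,\mathcal X)$. So $X-A^\top XA\succeq0$, and we write it as $K^\top K$. Since $A$ is Schur, $X=\mathcal O_K^*\mathcal O_K$. Next, $\operatorname{tr}B^\top XB=\|(I-\Pi_{\mathcal X})G^0\|_2^2\le\|G-G^0\|_2^2$. Finally $\operatorname{tr}X=\|\gamma_K\|_2^2$, and (4) applies. ∎

**Proof of (5).** The number $\lambda_{\min}(W^{-1}P)$ is the minimum of $\|\gamma_KB\|_2^2/\|\gamma_K\|_2^2$ over $K\neq0$. So the right inequality is (4). If $G$ has order less than $n$, take $\mathcal X=\mathcal X_G$ in Lemma A.1. Then $\|\gamma_K\|_2^2=\operatorname{tr}X\ge1$, which gives the left inequality. ∎

## B Proof of Theorem 3.1

We first fix conventions and coordinates. We then state three lemmas, derive the theorem from them, and prove the lemmas.

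### B.1 Conventions and coordinates

Put
$$q=m+p+\ln(1/\delta),\qquad\varepsilon=\sqrt{q/(N\Delta^2)},\qquad\nu^2=\bar d/N,\qquad M=\lceil100\tau\log_2N\rceil .$$
The notation $a\lesssim b$, or $a=O(b)$, means $|a|\le(\kappa\ln N)^{c'}b$ with an absolute exponent $c'$ that does not depend on $c$. We choose $c$ last. Hence any quantity that is $O(\varepsilon)$ may be assumed smaller than any given absolute constant.

We have $\Delta^2\le6\kappa^2$, and by (4), $n=\|\gamma_C\|_2^2\lesssim p/\Delta^2$. It follows that
$$\Delta^{-2}\le M\lesssim\Delta^{-2},\qquad Mq/N\lesssim\varepsilon^2,\qquad \kappa,\ q,\ n,\ 8M\le N,\qquad\|A^t\|\le2^{1-t/\tau}.\tag{8}$$
Call $f$ *short at level $a$* if $\|f_t\|_F\le N^{10}(t+1)2^{-t/\tau}a$ for all $t$. Summation then gives
$$\sum_{t\ge0}(t+1)\|f_t\|_F\le N^{14}a,\qquad\sum_{t\ge M}(t+1)\|f_t\|_F\le N^{-20}a .\tag{9}$$

**Dyadic blocks.** From now on, $k$ ranges over the powers of two below $N$. Let $I_1=\{0,1\}$ and $I_k=[k,2k)$ for $k\ge2$. Put $f^{[k]}=f1_{I_k}$ and $f^>=f-\sum_kf^{[k]}$, so that $f^>_t=0$ for $t<N$. There are $O(1)$ blocks. Restricting coefficients to an interval of length at most $4N$ is convolution with a Dirichlet kernel. It therefore increases $\|\cdot\|_\infty$ and $\|\cdot\|_{L_1}$ by a factor $O(1)$.

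**Coordinates.** Complete $\binom AC$ to an orthogonal matrix $\left(\begin{smallmatrix}A&E\\C&F\end{smallmatrix}\right)$, and let $\Theta(z)=F+z\gamma_C(z)E$. Orthogonality gives the standard identities for lossless systems [14]: $\Theta$ is unitary on the circle, and
$$I-\Theta(z)\Theta(\zeta)^*=(1-z\bar\zeta)\gamma_C(z)\gamma_C(\zeta)^* .$$
Thus $\mathsf Lf=\Theta f$ is an isometry with $\mathsf L\mathsf L^*=I-\Pi_0$, where $\Pi_0=\mathcal O_C\mathcal O_C^*$.

The same construction for the transposed system gives an $m\times m$ function $\Theta'$, also unitary on the circle. The map $\mathsf Rf=f\Theta'$ is an isometry whose range is the orthogonal complement of $\{\gamma_KB:K\in\mathbb R^{p\times n}\}$. The maps $\mathsf L$ and $\mathsf R$ commute, and
$$\mathcal H=\{\gamma_Cb:b\in\mathbb R^{n\times m}\}\oplus\{\Theta\gamma_KB:K\in\mathbb R^{p\times n}\}\oplus\mathsf L\mathsf R\mathcal H.\tag{10}$$

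For $f=\gamma_Cb+\Theta\gamma_KB$ we have $\|f\|_2^2=\|b\|_F^2+\|\gamma_KB\|_2^2$. Let $G^f$ be the system $(A+EK,\,B+b,\,C+FK)$. Solving the feedback equation gives
$$G^f-G^0=\gamma_Cb+\Theta\,(I-z\gamma_KE)^{-1}\gamma_K(B+b).\tag{11}$$
The linear part of (11) is $f$. So the first two summands of (10) lie in $\mathcal T$, and they equal $\mathcal T$ because their total dimension is $d$.

Define the linear maps $Uf=\gamma_Cb$ and $Vf=\gamma_KE$ on $\mathcal T$, and let $\mu(f)=\|Uf\|_\infty+\|Vf\|_\infty$. By (3), $\|K\|_F\le\sqrt6\|f\|_2/\Delta$. With (8), this shows that $f$, $Uf$ and $Vf$ are short at level $\|f\|_2$. Cauchy–Schwarz on the first $M$ coefficients and (9) then give
$$\|f\|_\infty+\|Uf\|_\infty\lesssim\|f\|_2/\Delta\qquad(f\in\mathcal T).\tag{12}$$

### B.2 Three lemmas and the proof of the theorem

**Lemma B.1 (Structure of an arbitrary predictor).** Let $G\in\mathcal G$, $h=G-G^0$, $r=\|h\|_2+1/N$ and $g=\mathsf L^*\mathsf R^*h$. Then $h-\mathsf L\mathsf Rg\in\mathcal T$, and
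$$\sum_t(t+1)\|h_t\|_F^2\lesssim\frac{r^2}{\Delta^2},\qquad\|h^{[k]}\|_{L_1}\lesssim\frac{r^2}{k\Delta^2}\quad(k\ge4M),\tag{13}$$
$$\sum_t(t+1)\|g_t\|_F^2\lesssim\frac{r^2}{\Delta^2},\qquad\|g^{[k]}\|_{L_1}\lesssim\frac{\sqrt{\min(k,M)}}{k}\,\frac{r^2}{\Delta}.\tag{14}$$

**Lemma B.2 (From tangent vectors to predictors).** Every $f\in\mathcal T$ has $\mu(f)\lesssim\|f\|_2/\Delta$. If $\mu(f)\le1/2$, then $G^f\in\mathcal H$ has order at most $n$, and
$$\|G^f-G^0-f\|_2\le4\mu(f)\|f\|_2,\qquad\|G^f-G^0\|_\infty\lesssim\mu(f).$$

Let $\mathbf x_0=\sum_{j\ge0}A^jB\mathbf w(-1-j)$ be the unobserved initial state. Define
$$\|f\|_N^2=\frac1N\sum_{t=0}^{N-1}|\hat{\mathbf y}_f(t)|^2,\qquad\iota(f)=\frac1N\sum_{t=0}^{N-1}(CA^t\mathbf x_0)^\top\hat{\mathbf y}_f(t).$$

**Lemma B.3 (Random terms).** With probability at least $1-\delta$, we have $\|Z\|_{\mathbf w}\lesssim\nu$, $\mu(Z)\lesssim\varepsilon$, and for all $h\in\mathcal G-G^0$,
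$$\big|\|h\|_N^2-\|h\|_{\mathbf w}^2\big|+|\xi(h)-\langle Z,h\rangle_{\mathbf w}|+|\iota(h)|\lesssim\varepsilon\big(\|h\|_{\mathbf w}^2+\nu^2\big).$$

**Proof of Theorem 3.1.** Since $\mathbf y(t)-\hat{\mathbf y}_{G^0}(t)=\mathbf e(t)+CA^t\mathbf x_0$,
$$\hat{\mathcal L}_N(G)-\hat{\mathcal L}_N(G^0)=\|h\|_N^2-2\xi(h)-2\iota(h).$$
Work on the event of Lemma B.3 and put $\ell_0=\hat{\mathcal L}_N(G^0)-\|Z\|_{\mathbf w}^2$. We have $\|h\|_{\mathbf w}^2\lesssim Q(G)+\nu^2$. By Lemma B.2, $G^Z\in\mathcal G$ and $Q(G^Z)\lesssim\varepsilon^2\nu^2$. So there is $\eta'\lesssim\varepsilon$, with $\eta'\le1$, such that
$$|\hat{\mathcal L}_N(G)-\ell_0-Q(G)|\le\eta'(Q(G)+\nu^2)\quad(G\in\mathcal G),\qquad Q(G^Z)\le\eta'\nu^2 .$$
Hence $\ell_0-\eta'\nu^2\le\min_{\mathcal G}\hat{\mathcal L}_N\le\ell_0+3\eta'\nu^2$. This gives (6) with $4\eta'$ in place of $\eta$, and $4\eta'\le\eta$ when $c$ is large. ∎

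### B.3 Proof of Lemma B.1

The first assertion follows from (10).

*A product bound.* Suppose $f_t=K'A'^tB'$. For $t\ge l-1$, the coefficient of $z^t$ in
$$\Big(\sum_{i\ge0}K'A'^iz^i\Big)\Big(\sum_{j<l}A'^jB'z^j\Big)$$
equals $lf_t$. The nuclear norm of a product is at most the product of the Frobenius norms. So for every interval $I\subset[l-1,2N)$,
$$\|f1_I\|_{L_1}\lesssim\frac1l\Big(\sum_{i\ge0}\|K'A'^i\|_F^2\Big)^{1/2}\Big(\sum_{j<l}\|A'^jB'\|_F^2\Big)^{1/2}.\tag{15}$$

*The state space of $G$.* Let $(A_1,B_1,C_1)$ be a minimal output-normal realization of $G$, of size $n_1\le n$. Its controllability Gramian $P_1$ has norm at most $4\kappa^2$. The map $\mathcal O_1x=(C_1A_1^tx)_t$ is an isometry onto $\mathcal X_G$. Put $\Pi_1=\mathcal O_1\mathcal O_1^*$. By Lemma A.1,
$$s^2:=\|(I-\Pi_0)\mathcal O_1\|_F^2=n_1-\operatorname{tr}\Pi_0\Pi_1\le n-\operatorname{tr}\Pi_0\Pi_1=\operatorname{tr}X\lesssim r^2/\Delta^2 .$$
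Since $\|A^M\|_F\le2\sqrt nN^{-100}\lesssim r/\Delta$, we also get
$$\|A_1^M\|_F=\|S^M\mathcal O_1\|_F\le\|A^M\|_F+s\lesssim r/\Delta.\tag{16}$$

*Proof of (13).* The indices $t<2M$ contribute at most $2Mr^2$ to the sum. For the other indices,
$$\sum_{t\ge2M}(t+1)\|G_t\|_F^2\le2\|H(S^MG)\|_F^2=2\operatorname{tr}A_1^MP_1(A_1^M)^\top\lesssim r^2/\Delta^2 .$$
For $k\ge4M$, write $G_t=(C_1A_1^M)A_1^{t-2M}(A_1^MB_1)$ and apply (15) with $l=k/2$. This gives
$$\|G^{[k]}\|_{L_1}\lesssim\|A_1^M\|_F^2/k\lesssim r^2/(k\Delta^2).$$
Both estimates also hold for $G^0$, and hence for $h$.

*Proof of (14).* Since $\mathsf R^*G^0=0$, we have $\mathsf R^*h=\mathsf R^*G=\mathcal O_1\tilde B$, where $\tilde B=\sum_jA_1^jB_1(\Theta_j')^\top$. Thus $\|\tilde B\|_F\le r$. The sequence $\mathsf R^*G$ is the causal part of $G\Theta'^*$, so its Hankel norm is at most $2\kappa$. Hence the Gramian of $(A_1,\tilde B)$ has norm at most $4\kappa^2$.

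Similarly, $\mathsf L^*\mathcal O_1=(\tilde CA_1^t)_t$ with $\tilde C=\sum_j\Theta_j^\top C_1A_1^j$. Because $\mathsf L\mathsf L^*=I-\Pi_0$, we have $\sum_t\|\tilde CA_1^t\|_F^2=s^2$.

Therefore $g_t=\tilde CA_1^t\tilde B$, and $\sum_t(t+1)\|g_t\|_F^2=\|H(g)\|_F^2\le4\kappa^2s^2$. Moreover, by $\|A_1\|\le1$, (8) and (16),
$$\sum_{j<k}\|A_1^j\tilde B\|_F^2\le\min\big\{kr^2,\ Mr^2+4\kappa^2\|A_1^M\|_F^2\big\}\lesssim\min(k,M)\,r^2 .$$
Applying (15) with $l=k$ completes the proof. ∎

### B.4 Proof of Lemma B.2

The matrix Nehari theorem [15, Chapter 2] states that a sequence $f'$ with bounded Hankel operator is the causal part of a function of sup norm $\|H(f')\|$. Hence $\|f'1_{[0,M)}\|_\infty\lesssim\|H(f')\|$.

For any $B'$, the controllability operator of $(A,B')$ has norm $\|H(\gamma_CB')\|$. So both $\|H(\gamma_KB')\|$ and $\|K\|\,\|B'\|$ are at most $\|\mathcal O_K\|\,\|H(\gamma_CB')\|$. Since $\sum_{t\ge M}\|A^t\|\le1$, we obtain
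$$\|\gamma_KB'\|_\infty\lesssim\|\mathcal O_K\|\,\|H(\gamma_CB')\|.\tag{17}$$

The Gramian of $(A,E)$ is the identity, because $AA^\top+EE^\top=I$. Taking $B'=E$ gives
$$\|\mathcal O_K\|=\|H(Vf)\|\le\|Vf\|_\infty\lesssim\|\mathcal O_K\|\le\|f\|_2/\Delta .$$
Together with (12), this proves the first claim.

Now let $\mu=\mu(f)\le1/2$. Then $(I-z\gamma_KE)^{-1}$ is analytic and bounded by $2$ in the disc, so $G^f\in\mathcal H$. By (11),
$$G^f-G^0-f=\Theta(I-z\gamma_KE)^{-1}\big(z\gamma_KE\,\gamma_KB+\gamma_Kb\big).$$
Each term in the last bracket has $\|\cdot\|_2$-norm at most $\mu\|f\|_2$, which gives the second claim. Finally, (17) gives $\|\gamma_K(B+b)\|_\infty\lesssim\mu(\kappa+\mu)$, and the third claim follows from (11). ∎

### B.5 Proof of Lemma B.3

**Step 1: quadratic forms.** We need the Hanson–Wright inequality [16] for independent vectors. Let $\mathbf q=\sum_{s,t}\mathbf v(s)^\top\mathsf Q_{st}\mathbf v(t)$, where $\mathsf Q$ is a bounded operator of finite rank, and let $a_t=\|\mathsf Q_{tt}\|_*$. With probability at least $1-4e^{-x}$,
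$$|\mathbf q-\mathbf E\mathbf q|\lesssim\Big(\|\mathsf Q\|_F^2+\sum_ta_t^2\Big)^{1/2}\sqrt x+\big(\|\mathsf Q\|+\max_ta_t\big)x.\tag{18}$$
The proof is the usual one. By the singular value decomposition, the independent diagonal terms have sub-exponential norms $O(a_t)$, so Bernstein's inequality handles their sum. For the off-diagonal sum, decouple along a random partition $(I,I^c)$ of the indices and replace the two independent halves by Gaussian vectors. Its moment generating function is then at most
$$\mathbf E_I\prod_i\big(1-16\lambda^2\kappa^4\sigma_i(\mathsf Q_{I,I^c})^2\big)^{-1/2}\le e^{16\lambda^2\kappa^4\|\mathsf Q\|_F^2}\qquad\text{for }|\lambda|\le\frac1{6\kappa^2\|\mathsf Q\|}.$$
Chernoff's bound gives (18). Infinite index sets follow by truncation, and complex forms by taking real and imaginary parts.

The map from $\mathbf v$ to $(\mathbf w(t))_{0\le t<N}$ has norm at most $\kappa$. The finite Toeplitz matrix of $f$ has Frobenius norm at most $\sqrt N\|f\|_2$ and operator norm at most $\|f\|_\infty$. By causality, the form $\xi(f)$ has no diagonal blocks. So for fixed $f$, with probability at least $1-4e^{-x}$,
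$$|\xi(f)|\lesssim\|f\|_2\sqrt{x/N}+\|f\|_\infty\,x/N.\tag{19}$$

**Step 2: nets.** Let $\phi$ be a matrix function with at most $m+p$ rows and columns. Let $u,u'$ range over $\frac14$-nets of the complex unit spheres, and let $z$ range over the $N^{30}$-th roots of unity. Then
$$\|\phi\|_\infty\le2\max|u^*\phi(z)u'|+N^{-29}\sum_t|t|\,\|\phi_t\| .$$
If $\phi$ is a trigonometric polynomial of degree at most $2N$, the last term is absorbed by the left side. If $\phi$ is short at level $a$, that term is at most $N^{-15}a$.

The logarithm of the number of triples $(u,u',z)$ is $O(q)$. A union bound over them, and over all blocks or intervals, therefore needs only $x\lesssim q$. Each of the six probabilistic bounds below is taken with failure probability $\delta/6$. Put
$$\beta_k=\sqrt{kq/N}+kq/N .$$

**Step 3: the regressors.** For an interval $I\subset[0,N)$ let $\omega_I(z)=\sum_{t\in I}\mathbf w(t)z^t$, and let $\omega=\omega_{[0,N)}$. Write $\omega\omega^*/N=\sum_j\hat\Phi_jz^j$ and $\Phi=\sum_j\Phi_jz^j$, and put $D^{(k)}=\sum_{|j|<2k}(\hat\Phi_j-\Phi_j)z^j$. We claim that, for all $I$ and $k$,
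$$\|\omega_I\|_\infty^2\lesssim|I|q,\qquad\|D^{(k)}\|_\infty\lesssim\beta_k.\tag{20}$$
The first bound follows from Step 2, since $u^*\omega_I(z)$ is sub-Gaussian with variance proxy $O(|I|)$.

For the second, the random part of $u^*D^{(k)}(z)u'$ is a quadratic form built from the band matrix $N^{-1}(z^{s-s'}1_{|s-s'|<2k})_{s,s'}$. Hence $\|\mathsf Q\|\lesssim k/N$ and $\|\mathsf Q\|_F^2\lesssim k/N$. To bound the diagonal blocks, write the form as
$$\frac1N\int\mathcal D(z\bar\zeta)\,u^*\omega(\zeta)\,\overline{u'^*\omega(\zeta)}\,d\zeta,\qquad\mathcal D(\zeta)=\sum_{|j|<2k}\zeta^j,\qquad\int|\mathcal D|\lesssim1 .$$
The coefficient of $\mathbf v(t)$ in $u^*\omega(\zeta)$ is $u^*\sum_{0\le s<N}\Psi_{s-t}\zeta^s$, where $\Psi_j=0$ for $j<0$. It has norm $O(1)$, being a restriction of $\Psi$ to an interval. The squared norms of these coefficients sum over $t$ to $\mathbf E|u^*\omega(\zeta)|^2\le\kappa^2N$. So $\max_ta_t\lesssim1/N$ and $\sum_ta_t\lesssim1$, and (18) bounds the fluctuation by $O(\beta_k)$.

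The mean is $\mathbf ED^{(k)}=-\sum_{|j|<2k}\min(|j|/N,1)\Phi_jz^j$. This is $-1/N$ times a sum of at most $4k$ restrictions of $\Phi$ to intervals, so its norm is $O(k/N)$. Step 2 now gives (20).

**Step 4: the empirical norm.** Suppose that $\|h\|_2\le r$, $\|h\|_\infty\lesssim1$ and (13) holds. We show that (20) implies
$$\big|\|h\|_N^2-\|h\|_{\mathbf w}^2\big|\lesssim\varepsilon r^2.\tag{21}$$

Let $\bar h=h-h^>$. Then $\|\bar h\|_N=\|h\|_N$, and $\|h^>\|_2\lesssim r/(\Delta\sqrt N)\le\varepsilon r$. So it suffices to treat $\bar h$.

The quantity $N\|\bar h\|_N^2$ is the energy of the coefficients of $\bar h\omega$ with index below $N-1$. The remaining coefficients of $h^{[k]}\omega$ involve only the last $2k$ samples. By (20) and (13), their energy is $O(kq\|h^{[k]}\|_2^2)=O(qr^2/\Delta^2)$. Summing over the blocks gives
$$\|\bar h\|_N^2=\|\bar h\omega\|_2^2/N+O(\varepsilon^2r^2).$$
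Next,
$$\frac{\|\bar h\omega\|_2^2}N-\|\bar h\|_{\mathbf w}^2=\sum_{k,k'}\int\operatorname{tr}\,h^{[k]}D^{(\max(k,k'))}(h^{[k']})^* .$$
By symmetry, consider $k'\le k$. If $k<4M$, the term is $O(\beta_kr^2)=O(\varepsilon r^2)$ by (8). If $k\ge4M$, it is at most
$$\|h^{[k]}\|_{L_1}\|D^{(k)}\|_\infty\|h^{[k']}\|_\infty\lesssim\frac{\beta_k\,r^2}{k\Delta^2}\lesssim\varepsilon r^2,$$
because $k\ge\Delta^{-2}$. This proves (21).

By Lemma B.1, (21) applies to every $h\in\mathcal G-G^0$, and $r^2\lesssim\|h\|_{\mathbf w}^2+\nu^2$. By (9) and (12), it also applies to tangent vectors with $\|h\|_2=r=1/N$. Scaling then gives $\|f\|_N\le2\|f\|_{\mathbf w}$ for all $f\in\mathcal T$.

**Step 5: the size of $Z$.** Fix $f\in\mathcal T$ with $\|f\|_{\mathbf w}=1$. Since $\mathbf e(t)$ is independent of the past,
$$\mathbf E\exp\big(\lambda N\xi(f)-\lambda^2\kappa^4N\|f\|_N^2/2\big)\le1 .$$
Hence $\mathbf P(\xi(f)>a,\ \|f\|_N\le2)\le e^{-Na^2/(8\kappa^4)}$ for $a>0$. A $\frac12$-net of the unit sphere of $\mathcal T$, with at most $5^d$ points, gives $\|Z\|_{\mathbf w}\lesssim\nu$.

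By Lemma B.2, the real and imaginary parts of $f\mapsto u^*(Uf)(z)u'$ and $f\mapsto u^*(Vf)(z)u'$ are linear functionals on $\mathcal T$ of norm $O(1/\Delta)$. Their values at $Z$ are therefore of the form $\xi(f')$, with $f'\in\mathcal T$ deterministic and $\|f'\|_2\lesssim1/\Delta$. By (12) and (19), these values are $O(\varepsilon+\varepsilon^2)$. Step 2 gives $\mu(Z)\lesssim\varepsilon+N^{-15}\nu\lesssim\varepsilon$.

**Step 6: the noise in the normal directions.** Let $\Pi$ be the $\langle\cdot,\cdot\rangle_{\mathbf w}$-orthogonal projection onto $\mathcal T$. The functional
$$\xi^\perp(f)=\xi(f)-\langle Z,f\rangle_{\mathbf w}=\xi(f-\Pi f)$$
vanishes on $\mathcal T$. By (12), $\|\Pi f\|_\infty\lesssim\|f\|_2/\Delta$. So (19) with $x\lesssim q$ gives, for fixed $f$,
$$|\xi^\perp(f)|\lesssim\|f\|_2\sqrt{q/N}+\|f\|_\infty\,q/N .$$

Let $\Gamma\in\mathcal H$ represent the functional $f\mapsto\xi^\perp(\mathsf L\mathsf Rf)$ in the unweighted inner product. The real and imaginary parts of $u^*\Gamma^{[k]}(z)u'$ are values of this functional at deterministic sequences $f$ with $\|f\|_2^2\le2k$ and $\|f\|_\infty\le2k$. The map $\mathsf L\mathsf R$ is deterministic and preserves both norms. Step 2 therefore gives $\|\Gamma^{[k]}\|_\infty\lesssim\beta_k$ for all $k$.

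Now take any $h\in\mathcal G-G^0$, with $g$ and $r$ as in Lemma B.1. We have $\xi^\perp(h)=\xi^\perp(\mathsf L\mathsf Rg)$. Also $\xi(\mathsf L\mathsf Rg^>)=0$, since the first $N$ coefficients of $\mathsf L\mathsf Rg^>$ vanish. Thus (14) gives
$$|\xi^\perp(h)|\le\sum_k\|\Gamma^{[k]}\|_\infty\|g^{[k]}\|_{L_1}+\kappa\|Z\|_{\mathbf w}\|g^>\|_2\lesssim\Big(\sqrt{\frac qN}+\frac{\sqrt M\,q}N\Big)\frac{r^2}\Delta+\frac{\nu r}{\Delta\sqrt N}\lesssim\varepsilon(r^2+\nu^2).$$

**Step 7: the initial state.** The vector $\mathbf x_0\in\mathbb R^n$ is sub-Gaussian with variance proxy $O(1)$. Hence $|\mathbf x_0|^2\lesssim n+\ln(1/\delta)\le N\nu^2$. Split the sum defining $\iota(h)$ at $t=M$. Cauchy–Schwarz, (8) and (20) give
$$|\iota(h)|\le\frac{|\mathbf x_0|\,\|h\|_2}{N}\Big(\|\omega_{[0,M)}\|_\infty+\|A^M\|\,\|\omega\|_\infty\Big)\lesssim\varepsilon\nu\|h\|_2 .$$
Together with Steps 4–6, this proves the lemma. ∎

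## C Proofs of Corollaries 3.2 and 3.3

**Proof of Corollary 3.2.** Take $\delta=N^{-10}$, so that $q\lesssim m+p$ and $\bar d\lesssim d$. For $c_0$ large, Theorem 3.1 applies, and every term $O(\varepsilon)$ below is at most $\eta_0$.

(A) On the event (6), $Q(\hat G)\lesssim\varepsilon d/N$. Off this event we use two crude bounds. First, $\|\hat G-G^0\|_{\mathbf w}^2\le9\kappa^4p$. Second, integrating (19) for each coordinate of $Z$, with the help of (12), gives $\mathbf E\|Z\|_{\mathbf w}^4\lesssim d^2/N^2$. By Cauchy–Schwarz, the exceptional event contributes $O(pN^{-10}+N^{-5}d/N)=O(\varepsilon d/N)$.

(B) The summands of $\xi(f)$ are martingale differences. So $\mathbf E\xi(f)=0$, and for $f\in\mathcal T$,
$$N\,\mathbf E\xi(f)^2=\frac1N\sum_{t=0}^{N-1}\|f1_{[0,t)}\|_{\mathbf w}^2=\big(1+O(M/N)\big)\|f\|_{\mathbf w}^2$$
by (9). This is the covariance statement, and it gives $\mathbf E\|Z\|_{\mathbf w}^2=(1+O(\varepsilon^2))d/N$. The proof of (A) and the triangle inequality in $L^2$ then give $\mathbf E\|\hat G-G^0\|_{\mathbf w}^2=(1+O(\sqrt\varepsilon))d/N$.

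(C) Enlarge $\mathcal X_G$, if necessary, to an invariant space $\mathcal X$ of dimension $n$ by adding geometric sequences. By the polar decomposition, there is an isometry $\mathcal O_1$ from $\mathbb R^n$ onto $\mathcal X$ such that $Y=\mathcal O_1^*\mathcal O_C$ is symmetric and $0\preceq Y\preceq I$. In Lemma A.1 we then have $X=I-Y^2$, and
$$\|\mathcal O_1-\mathcal O_C\|_F^2=2\operatorname{tr}(I-Y)\le2\operatorname{tr}X .$$
Let $A_1=\mathcal O_1^*S\mathcal O_1$ and $B_1=\mathcal O_1^*G$, and let $C_1$ be the first block row of $\mathcal O_1$. These matrices realize $G$, and $\|A_1-A\|_F+\|C_1-C\|_F\le3\|\mathcal O_1-\mathcal O_C\|_F$. Also
$$B_1-B=\mathcal O_1^*(G-G^0)-(I-Y)B,\qquad(I-Y)^2\preceq X .$$
Both claims now follow from (7). ∎

**Proof of Corollary 3.3.** The first inequality follows by rearranging (6) and integrating against $\rho$.

For the second, consider the ball of radius $1/N$ around $\hat G$. Since $Q(\hat G)\le2\eta\nu^2$ and $N^{-2}\le\eta\nu^2$, we have $Q\le6\eta\nu^2$ on this ball. By (6), $\hat{\mathcal L}_N-\min\hat{\mathcal L}_N\le10\eta\nu^2$ there. The Gibbs posterior minimizes $E_\rho\hat{\mathcal L}_N+\mathrm{KL}(\rho\|\pi)/\lambda$. Comparing it with $\pi$ conditioned on the ball gives
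$$E_{\rho_\lambda}\hat{\mathcal L}_N-\min\hat{\mathcal L}_N\le10\eta\nu^2+\Lambda/\lambda .$$
Substituting this into the first inequality completes the proof. ∎

## D Proof of Theorem 3.4

**(A)** Take $\delta=N^{-10}$ and $\sigma^2=\varepsilon^{-1/2}/N$. Let $f$ be a centred Gaussian vector in $(\mathcal T,\|\cdot\|_{\mathbf w})$ with covariance $\sigma^2I$, independent of $\mathbf w$ and $\mathbf e$. As in Step 5 above, Gaussian tails and the net give
$$\mu(f)\lesssim\sigma\sqrt q/\Delta=\varepsilon^{3/4}$$
with probability at least $1-N^{-10}$. Put $G=G^f$ on this event and $G=G^0$ otherwise. By Lemma B.2, $G\in\mathcal G$ and $\|G-G^0\|_\infty\le\sqrt{\eta_0}$. The remainder $f'=G-G^0-f$ satisfies
$$\mathbf E\|f'\|_{\mathbf w}^2\lesssim(\varepsilon^{3/2}+N^{-5})\sigma^2d\lesssim\varepsilon d/N .$$

Reveal the whole process $\mathbf w$ to the estimator, and subtract the response of $G^0$ from the outputs. The observation becomes
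$$\mathbf Y=\mathbf Xf+\mathbf r+\mathbf e\in\mathbb R^{Np}.$$
Here $\mathbf X$ depends only on $\mathbf w$ and satisfies $\mathbf E\mathbf X^\top\mathbf X=NI_d$. The vector $\mathbf r$ is the response of $f'$, so $\mathbf E|\mathbf r|^2\lesssim\varepsilon d$.

Bound the conditional entropy of $\mathbf Y$ given $\mathbf w$ by its cross-entropy with $\mathcal N(0,\Sigma)$, where $\Sigma=I+\sigma^2\mathbf X\mathbf X^\top$. Since $\mathbf E|\Sigma^{-1/2}\mathbf Xf|^2\le d$, the mutual information $\mathcal I$ between $f$ and $(\mathbf Y,\mathbf w)$ satisfies
$$\mathcal I\le\tfrac12\mathbf E\ln\det\Sigma+\sqrt{d\,\mathbf E|\mathbf r|^2}+\tfrac12\mathbf E|\mathbf r|^2\le\tfrac d2\ln(1+N\sigma^2)+O(\sqrt\varepsilon\,d).$$
The last step uses the concavity of $\ln\det$.

The Gaussian law maximizes entropy for a given second moment. So every estimator $\tilde f$ of $f$ satisfies
$$\mathbf E\|\tilde f-f\|_{\mathbf w}^2\ge d\sigma^2e^{-2\mathcal I/d}\ge(1-O(\sqrt\varepsilon))\,d/N .$$
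Take $\tilde f=\Pi(\tilde G-G^0)$, for which $\|\tilde f-f\|_{\mathbf w}\le\|\tilde G-G\|_{\mathbf w}+\|f'\|_{\mathbf w}$. It follows that the average risk of $\tilde G$ is at least $(1-O(\sqrt\varepsilon))d/N$. This proves (A).

**(B)** Choose $G$ of order less than $n$ with $\|G-G^0\|_2\le2\Delta$. Even when all of $\mathbf w$ is revealed, the Kullback–Leibler divergence is $N\|G-G^0\|_{\mathbf w}^2/2\le2\kappa^2N\Delta^2$. Pinsker's inequality gives the claim.

**(C)** The rank of the coefficient $G_0$ is at most the order of $G$. In particular, the parameter $\Delta$ in this example is the distance of Definition 2.4.

Here $A=0$ and $\|\cdot\|_{\mathbf w}=\|\cdot\|_2$. The coefficient $Z_0$ is the matrix $N^{-1}\sum_{t=1}^{N-1}\mathbf e(t)\mathbf w(t-1)^\top$ with its lower right $(m-n)\times(m-n)$ block set to zero. Put $a=\sqrt{m/N}$. Given $\mathbf w$, the lower left block has independent Gaussian rows, so its $n$ singular values are $(1+o_P(1))a$. Conditioning on $\mathbf e$ gives the same for the upper right block. The upper left block is $o_P(a)$.

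Thus, up to orthogonal transformations and an error $o_P(a)$, the matrix $G^0_0+Z_0$ consists of $n$ copies of $\left(\begin{smallmatrix}\Delta&a\\a&0\end{smallmatrix}\right)$, padded with zeros. Since $\Delta\le a$, the $2n$ nonzero singular values of these copies are at least $a/2$. By the Eckart–Young theorem, every $G$ of order at most $n$ satisfies
$$Q(G)\ge\big(\tfrac14-o_P(1)\big)na^2=\big(\tfrac18-o_P(1)\big)\frac dN .$$
This proves (C). ∎
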